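\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\QPR}{\mathcal Q_{\mathrm{PR}}^{\mathrm{rat}}}
\newcommand{\PPR}{\mathcal P_{\mathrm{PR}}}
\newcommand{\hl}{\widehat\ell}

\title{Sharp Separations for Primitive-Recursive Superpredictors under Arbitrary Expert Orderings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far a computable aggregate can outperform the primitive-recursive (PR) forecasters that it combines. Leshem constructed a computable binary sequence on which every PR forecaster has asymptotic error $1/2$, whereas his exponentially weighted mixture, with the experts ordered to suit that sequence, has cumulative loss $O(\sqrt N\log N)$.

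We prove that separation requires neither a special ordering nor a special aggregation rule. Every computable predictor with sublinear worst-case regret against each PR forecaster has vanishing average loss on some computable PR-random sequence.

We then determine the rates for Leshem's mixture. Under the best ordering the loss is at most $(1+\sqrt2+o(1))\sqrt N/\log_2N$, and the constant is optimal. Under every ordering it can be made $o(\sqrt N\,h(N))$, for any computable nondecreasing unbounded $h$, and some orderings exclude $O(\sqrt N)$. A loss-adapted learning rate gives arbitrarily slow computable growth.

Finally, we construct a superpredictor that has regret $O(\sqrt N)$ on each individual sequence and admits no separating sequence. The worst-case hypothesis therefore cannot be replaced by a pointwise one.
\end{abstract}

\begin{IEEEkeywords}
Universal prediction, individual sequences, exponential weights, primitive recursive functions, martingales.
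\end{IEEEkeywords}

\section{Introduction}

In the individual-sequence approach to prediction, no source model is assumed, and a predictor is judged against a class of reference rules. Feder, Merhav, and Gutman~\cite{FMG} took the finite-state predictors as that class. Leshem~\cite{Leshem} recently took the class $\QPR$ of all rational-valued primitive-recursive forecasters. From any effective enumeration $P=(P_e)$ of this class he built, by exponential weighting~\cite{CBL}, a computable mixture $Q_P$ with regret $O(\sqrt N)$ against each member. He called a computable predictor with sublinear regret against each member, on each sequence, a \emph{PR-superpredictor}.

The main separation theorem of that paper shows that the mixture can succeed where all of its experts fail~\cite[Thm.~VII.5]{Leshem}. Write $L_N$ for cumulative expected zero--one loss. The theorem gives a computable sequence $X$ and an effective enumeration $P$ such that
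\begin{equation}
\frac{L_N(R,X)}N\longrightarrow\frac12\quad\text{for every }R\in\QPR,
\label{eq:unpred}
\end{equation}
while $L_N(Q_P,X)=O(\sqrt N\log N)$. We call a sequence satisfying \eqref{eq:unpred} \emph{PR-unpredictable}. The enumeration is chosen after the sequence, and every second expert in it is a lookup table for a prefix of $X$. Accordingly, the result does not cover an enumeration fixed in advance~\cite[Rem.~VII.6]{Leshem}. Two questions remain. Does a superpredictor that is given first always have a separating sequence? How small can its loss on such a sequence be?

Sequences that defeat a subrecursive class have a long history; see Di~Paola~\cite{DiPaola}. The method closest to ours is that of Lathrop and Lutz~\cite{LL} and Muchnik~\cite{MSU}, who obtained highly compressible, computably random sequences by admitting martingales into a diagonalization very slowly; see also~\cite[Thm.~4]{BHKM}. We use their idea. Our additional task is to make a prescribed predictor succeed although we have no bound on the time it needs to learn. For this we let martingales leave the diagonalization as well as enter it.

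A separate line of work bounds the loss of exponential weights from below. Gofer and Mansour~\cite{GM} treated constant learning rates. Guzm\'an, Mehta, and Mortazavi~\cite{GMM} showed that the usual decreasing rate cannot beat the best of $d$ experts by more than $O(\sqrt{N\log d})$. Our lower bounds start from the same kind of potential, but concern countably many experts, each of which is beaten by about $N/2$.

Our results are the following. A \emph{rate function} is a computable, nondecreasing, unbounded map $\mathbb N\to\mathbb N$.
\begin{enumerate}[leftmargin=*,label=(\roman*)]
\item Every PR-superpredictor whose regret is sublinear uniformly in the sequence has vanishing average loss on a computable PR-unpredictable sequence (Theorem~\ref{thm:main}). The sequence is in fact PR-random, so each PR forecaster has loss $N/2+O(\sqrt{N\log\log N})$ on it.
\item For every effective enumeration $P$ and every rate function $h$, the sequence can be chosen with $L_N(Q_P,X)=o(\sqrt N\,h(N))$ (Corollary~\ref{cor:every}). The factor $h$ cannot be removed, and no single computable sequence serves all orderings (Theorem~\ref{thm:worst}).
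\item If the ordering may be chosen, as in~\cite{Leshem}, the optimal rate is given by
\[
\min_{P,X}\ \limsup_{N\to\infty}\frac{L_N(Q_P,X)}{\sqrt N/\log_2N}=1+\sqrt2,
\]
where $X$ ranges over all PR-unpredictable sequences. A computable $X$ attains the minimum (Theorem~\ref{thm:best}).
\item A change of learning rate reduces the loss to $o(h(N))$, for every ordering and every rate function $h$ (Corollary~\ref{cor:slow}).
\item Uniformity cannot be dropped from (i). Some PR-superpredictor has upper average loss $1/2$ on every PR-unpredictable sequence (Theorem~\ref{thm:counter}).
\end{enumerate}

Section~\ref{sec:prelim} recalls the mixture and introduces PR-randomness. Section~\ref{sec:uniform} proves the general separation theorem, Section~\ref{sec:rates} determines the rates, and Section~\ref{sec:pointwise} treats pointwise superprediction. Throughout, $\log$ is the natural logarithm.

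\section{Mixtures and Primitive-Recursive Randomness}
\label{sec:prelim}

A predictor is a map $Q:2^{<\omega}\to[0,1]$. It is computable if its values can be effectively approximated to any precision. Its loss is
\[
L_N(Q,X)=\sum_{n<N}\ell\bigl(Q(X_0^{n-1}),X_n\bigr),\qquad \ell(q,b)=q(1-b)+(1-q)b,
\]
and $L(Q,\sigma)$ denotes its total loss on a finite string $\sigma$.

\subsection{The reference class and its mixture}

The class $\QPR$ consists of the rational-valued predictors whose numerator and denominator are PR functions of the prefix. Its $\{0,1\}$-valued members form $\PPR$. An \emph{effective enumeration} is a list $P_0,P_1,\ldots$ of $\QPR$, with repetitions allowed, such that the rational $P_e(\sigma)$ is computable from $(e,\sigma)$. We reserve $F_0,F_1,\ldots$ for the standard enumeration by PR programs.

Put
\[
\pi_e=\frac1{(e+1)(e+2)},\quad \tau_e=\frac{e(e+1)}2,\quad b_r=2^r-1,\quad I_r=[b_r,b_{r+1}),\quad \rho=2^{-1/2}.
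\]
Note that $\sum_{e\ge J}\pi_e=1/(J+1)$. The learning rate is $\eta_n=2^{-r/2}$ for $n$ in the epoch $I_r$, so $\eta_n\ge(n+1)^{-1/2}$. Expert $e$ is \emph{active} from round $\tau_e$ on. The mixture $Q_P$ of~\cite{Leshem} forecasts
\begin{equation}
q_n=\frac{\sum_{\tau_e\le n}w_{e,n}P_e(X_0^{n-1})}{\sum_{\tau_e\le n}w_{e,n}},\qquad
w_{e,n}=\pi_e\exp(-\eta_nC_{e,n}),\qquad C_{e,n}=\sum_{t<n}\ell_{e,t}.
\label{eq:mixture}
\end{equation}
Here $\ell_{e,t}$ is the loss of $P_e$ in round $t$ if $t\ge\tau_e$, and is the mixture's own loss $\hl_t=\ell(q_t,X_t)$ otherwise. Thus
\begin{equation}
|C_{e,n}-L_n(P_e,X)|\le\tau_e.
\label{eq:sleep}
\end{equation}
We use one theorem from that paper~\cite[Thm.~IV.3]{Leshem}: for every effective enumeration, $Q_P$ is computable, and for all $e,X,N$,
\begin{equation}
L_N(Q_P,X)-L_N(P_e,X)\le\beta_e(N):=\tau_e+\sqrt N\Bigl[\log\frac1{\pi_e}+\frac{2+\sqrt2}8\Bigr].
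\label{eq:regret}
\end{equation}
It is stated there for $N>\tau_e$ and is trivial otherwise.

Let $Z_n=\sum_{e\ge0}w_{e,n}$, with inactive experts included. The loss is affine in the forecast and inactive experts are charged $\hl_n$, so
\begin{equation}
Z_n\hl_n=\sum_{e\ge0}w_{e,n}\ell_{e,n}.
\label{eq:average}
\end{equation}
Since $\eta_{n+1}\le\eta_n$, Jensen's inequality gives $Z_{n+1}\ge\sum_ew_{e,n}\exp(-\eta_n\ell_{e,n})\ge Z_n\exp(-\eta_n\hl_n)$. Hence
\begin{equation}
-\log Z_N\le\sum_{n<N}\eta_n\hl_n.
\label{eq:jensen}
\end{equation}
If $X$ is PR-unpredictable, then \eqref{eq:sleep} also gives
\begin{equation}
w_{e,n}\longrightarrow0\quad\text{for every }e.
\label{eq:die}
\end{equation}

\begin{definition}[Uniform superpredictor]
A computable predictor $Q$ is a \emph{PR-superpredictor} if $L_N(Q,X)-L_N(R,X)\le o(N)$ for each $R\in\QPR$ and each $X$. It is \emph{uniform} if, for each $R\in\QPR$,
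\[
\sup_X\,\bigl[L_N(Q,X)-L_N(R,X)\bigr]\le o(N).
\]
\end{definition}

The rate may depend on $R$, and no computable modulus is required. By \eqref{eq:regret}, every $Q_P$ is uniform.

\subsection{Primitive-recursive randomness}

\begin{definition}[PR-randomness]
A \emph{PR martingale} is a PR map $M:2^{<\omega}\to\mathbb Q_{\ge0}$ with $M(\sigma0)+M(\sigma1)=2M(\sigma)$. A sequence is \emph{PR-random} if every PR martingale is bounded on its prefixes.
\end{definition}

Define
\[
M_i(\varnothing)=1,\qquad M_i(\sigma b)=2M_i(\sigma)\bigl(1-\ell(F_i(\sigma),b)\bigr).
\]
Every PR martingale $M$ is a constant multiple of some $M_i$: take $F_i(\sigma)=M(\sigma1)/(2M(\sigma))$, or $1/2$ when $M(\sigma)=0$. The next lemma is the classical mixture argument for the law of the iterated logarithm, which goes back to Ville~\cite{Ville}.

\begin{lemma}[Randomness implies unpredictability]
\label{lem:lil}
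If $X$ is PR-random and $R\in\QPR$, then $L_N(R,X)=N/2+O(\sqrt{N\log\log N})$.
\end{lemma}

\begin{proof}
The quantity $g_n=1-2\ell(R(X_0^{n-1}),X_n)\in[-1,1]$ changes sign when $X_n$ is flipped. For $j\ge1$ and either sign, $\prod_{j\le n<N}(1\pm2^{-j}g_n)$ therefore defines a martingale. Add these martingales with weights $1/(2j(j+1))$. The products with $j\ge N$ are empty, so the sum is a PR martingale, and it is bounded on $X$ by some $B$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain, for $1\le j\le N$,
\[
|N-2L_N(R,X)|\le j+2^{-j}N+2^j\log\bigl(2Bj(j+1)\bigr).
\]
Choose $2^j$ within a factor of two of $\sqrt{N/\log\log N}$.
\end{proof}

\section{Separation for Every Uniform Superpredictor}
\label{sec:uniform}

The separating sequence is built in blocks. Each block defeats finitely many martingales, whose number we call its level. At a fixed level the sequence is easy for one PR predictor, and hence eventually easy for the superpredictor. We inspect the superpredictor one block ahead to decide which level it can handle.

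\subsection{Diagonalization with varying levels}

Fix boundaries $0=t_0<t_1<\cdots$, and call $[t_j,t_{j+1})$ block $j$. For $v\in\{0,\ldots,j,\infty\}^K$ and $|\sigma|\ge t_j$, put
\[
B_v(\sigma)=\sum_{i<K,\ v_i<\infty}2^{-i-v_i}\,\frac{M_i(\sigma)}{1+M_i\bigl(\sigma_0^{t_{v_i}-1}\bigr)}.
\]
The entry $v_i$ records the block in which $M_i$ was last admitted, and $\infty$ means that it is absent. Since $B_v(\sigma0)+B_v(\sigma1)=2B_v(\sigma)$, there is a least bit $b$ with $B_v(\sigma b)\le B_v(\sigma)$. Denote it by $\Gamma_v(\sigma)$. Appending entries $\infty$ to $v$ does not change this rule.

Now let $k_0=0,k_1,k_2,\ldots$ be integers, the \emph{levels}. Define $v^j$, of length $k_j$, by
\[
v^j_i=\min\{s\le j:\ i<k_u\text{ for all }u\in[s,j]\}.
\]
The sequence \emph{generated} by the boundaries and levels is given by $X_n=\Gamma_{v^j}(X_0^{n-1})$ for $n$ in block $j$.

\begin{lemma}[The levels need not be monotone]
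\label{lem:levels}
If $k_j\to\infty$, the generated sequence is PR-random. More precisely, $v_i^j$ has an eventual value $s$ as $j\to\infty$, and $M_i(X_0^{n-1})\le2^{1+i+s}(1+2^{t_s})$ for all $n$.
\end{lemma}

\begin{proof}
The capital $B_{v^j}$ does not increase along $X$ in block $j$. On passing from $B_{v^{j-1}}$ to $B_{v^j}$ at time $t_j$, each old term is kept or deleted, and the new terms total at most $\sum_i2^{-i-j}=2^{1-j}$. The capital starts at $0$, so it never exceeds $2$. Since $k_j\to\infty$, the entry $v^j_i$ equals some fixed $s$ for all $j\ge s$. As $M_i(\sigma)\le2^{|\sigma|}$, the bound follows for $n\ge t_s$, and it is immediate for $n<t_s$.
\end{proof}

\subsection{From nearly predictable strings to a random sequence}

\begin{lemma}[Transfer lemma]
\label{lem:transfer}
Let $m$ be a rate function and let $S_0,S_1,\ldots\subseteq2^{<\omega}$ be uniformly decidable. Suppose that, for every $i$ and every $D\in\PPR$, all but finitely many strings $\sigma$ with $L(D,\sigma)\le m(|\sigma|)$ belong to $S_i$. Then there is a computable PR-random $X$ such that each $S_i$ contains all but finitely many prefixes of $X$.
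\end{lemma}

\begin{proof}
\emph{The boundaries.}
Fix a program that, on input $(j,t)$, finds the least $u$ with $m(u)\ge t+2(j+2)^j$. For $j\ge1$, let $t_j$ be the least $t>t_{j-1}$ such that this program, on input $(j,t_{j-1})$, halts within $t$ steps with output at most $t$. Then
\begin{equation}
m(t_j)\ge t_{j-1}+2(j+2)^j.
\label{eq:sparse}
\end{equation}
Step-bounded simulation is PR, so the list of boundaries not exceeding $n$ is a PR function of $n$.

\emph{The comparison predictors.}
For each $K$ we define $E_K\in\PPR$ by Gold's method of enumeration~\cite{Gold}. Suppose $|\sigma|$ lies in block $j$. Call $v\in\{0,\ldots,j,\infty\}^K$ consistent if $\sigma_n=\Gamma_v(\sigma_0^{n-1})$ for $t_j\le n<|\sigma|$. Let $E_K(\sigma)=\Gamma_v(\sigma)$ for the lexicographically first consistent $v$, and let $E_K(\sigma)=0$ if there is none.

This is a bounded search involving only $M_0,\ldots,M_{K-1}$ and the boundaries. Hence $E_K$ is PR, and a program for it is computable from $K$. Each error makes the vector just used inconsistent for the rest of the block. Therefore $E_K$ makes at most $(j+2)^K$ errors in block $j$ of any generated sequence with $k_j\le K$. Note that $E_K$ does not depend on the levels, which are still to be chosen.

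\emph{The levels.}
Call $K$ \emph{safe} for block $j$ if every $\sigma$ with $t_j\le|\sigma|<t_{j+1}$ and $L(E_K,\sigma)\le m(|\sigma|)$ lies in $S_i$ for all $i<K$. Safety is decidable, and $0$ is always safe. Let $K_j$ be the largest $K\le j$ that is safe for block $j$. By hypothesis each fixed $K$ is safe for all large $j$, so $K_j\to\infty$. Set
\[
k_j=\min\{K_j,K_{j+1}\}.
\]
The generated sequence $X$ is computable, and it is PR-random by Lemma~\ref{lem:levels}.

\emph{Verification.}
Let $j\ge1$ and $t_j\le N<t_{j+1}$. Both $k_{j-1}$ and $k_j$ are at most $K_j$, and $K_j\le j$. Counting every round before $t_{j-1}$ as an error and using \eqref{eq:sparse}, we get
\[
L_N(E_{K_j},X)\le t_{j-1}+2(j+2)^j\le m(N).
\]
By safety, $X_0^{N-1}\in S_i$ for all $i<K_j$. Since $K_j\to\infty$, the lemma follows.
\end{proof}

\subsection{The separation theorem}

\begin{theorem}[Separation for a prescribed predictor]
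\label{thm:main}
Let $f$ be a rate function and $Q$ a computable predictor. Suppose that for each $D\in\PPR$ there are a constant $c_D\ge0$ and a function $\varepsilon_D(N)=o(f(N))$ such that
\begin{equation}
L(Q,\sigma)\le c_DL(D,\sigma)+\varepsilon_D(|\sigma|)\quad\text{for all }\sigma.
\label{eq:hyp}
\end{equation}
Then there is a computable PR-random sequence $X$ with
\[
L_N(Q,X)=o(f(N)),\qquad L_N(R,X)=\frac N2+O\bigl(\sqrt{N\log\log N}\bigr)\quad\text{for every }R\in\QPR.
\]
In particular, this holds with $f(N)=N$ for every uniform PR-superpredictor.
\end{theorem}

\begin{proof}
Compute rationals $\widetilde L(\sigma)$ with $|\widetilde L(\sigma)-L(Q,\sigma)|\le1$. Put
\[
m(N)=\bigl\lfloor\sqrt{f(N)}\bigr\rfloor,\qquad S_i=\bigl\{\sigma:\widetilde L(\sigma)\le f(|\sigma|)/(i+1)\bigr\}.
\]
If $|\sigma|=N$ and $L(D,\sigma)\le m(N)$, then $\widetilde L(\sigma)\le c_Dm(N)+\varepsilon_D(N)+1=o(f(N))$. Thus Lemma~\ref{lem:transfer} applies and gives $L_N(Q,X)=o(f(N))$. The second estimate is Lemma~\ref{lem:lil}.
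\end{proof}

The construction needs only programs for $Q$ and $f$. It uses neither $c_D$ nor $\varepsilon_D$, and for a mixture it never has to locate an expert in the enumeration.

\begin{corollary}[Arbitrary orderings]
\label{cor:every}
For every effective enumeration $P$ and every rate function $h$, there is a computable PR-random $X$ with $L_N(Q_P,X)=o(\sqrt N\,h(N))$.
\end{corollary}

\begin{proof}
By \eqref{eq:regret}, condition \eqref{eq:hyp} holds with $f(N)=\lfloor\sqrt N\rfloor h(N)$.
\end{proof}

The factor $\sqrt N$ comes from the learning rate. Let $Q^*_P$ be defined by \eqref{eq:mixture} with
\[
\eta_n=\bigl(1+L_n(Q^*_P,X)\bigr)^{-1/2}.
\]
This is the self-confident tuning of Auer, Cesa-Bianchi, and Gentile~\cite{ACG}; Hutter and Poland~\cite{HP} use such rates for countable classes. The standard calculation, given in Appendix~\ref{app:rate}, yields
\begin{equation}
L_N(Q^*_P,X)-L_N(P_e,X)\le\tau_e+A_e\sqrt{1+L_N(Q^*_P,X)},\qquad A_e=1+\log\frac1{\pi_e}.
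\label{eq:self}
\end{equation}
So $Q_P^*$ is a uniform PR-superpredictor, again with regret $O(\sqrt N)$.

\begin{corollary}[Arbitrarily slow loss]
\label{cor:slow}
For every effective enumeration $P$ and every rate function $h$, there is a computable PR-random $X$ with $L_N(Q^*_P,X)=o(h(N))$. The loss of $Q_P^*$ is unbounded on every PR-unpredictable sequence.
\end{corollary}

\begin{proof}
Since $A\sqrt{1+L}\le(A^2+1+L)/2$, inequality \eqref{eq:self} gives $L_N(Q_P^*,X)\le2L_N(P_e,X)+2\tau_e+A_e^2+1$. Apply Theorem~\ref{thm:main} with $f=h$.

Suppose that the loss is bounded by $B$ on a PR-unpredictable sequence. Then $\eta_n$ is bounded away from zero, so every weight tends to zero, and $Z_n\to0$ by dominated convergence. But \eqref{eq:jensen} holds for any nonincreasing rates and gives $Z_n\ge\exp(-B)$.
\end{proof}

\section{Exact Rates for the Mixture}
\label{sec:rates}

We return to the dyadic rates and to the mixture $Q_P$ exactly as defined in~\cite{Leshem}.

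\subsection{The best ordering}

On an unpredictable sequence the mixture must eventually discard every expert. Discarding them quickly is expensive by \eqref{eq:jensen}. Discarding them slowly is also expensive, because an expert with large prior mass must then be removed when the learning rate is already small. The optimum removes one expert per epoch.

\begin{theorem}[Optimal separation rate]
\label{thm:best}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every effective enumeration $P$ and every PR-unpredictable $X$,
\[
\limsup_{N\to\infty}\frac{L_N(Q_P,X)}{\sqrt N/\log_2N}\ge1+\sqrt2.
\]
\item Equality holds for some effective enumeration $P$ and some computable PR-random $X$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
Write $L_N=L_N(Q_P,X)$, and suppose that $L_N\le c\sqrt N/\log_2N$ for all large $N$. Put
\[
z_r=Z_{b_r},\qquad \delta_r=2^{-r/2}(L_{b_{r+1}}-L_{b_r}).
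\]
Since $L_{b_s}\le L_{2^s}$, we have $2^{-s/2}L_{b_s}\le c/s$ for large $s$. In particular, there is $C>0$ with $\delta_r\le C/r$ for all $r\ge1$.

\emph{The potential decays slowly.}
By \eqref{eq:jensen} and summation by parts,
\begin{equation}
\begin{split}
-\log z_r\le\sum_{s<r}\delta_s
&=(\sqrt2-1)\sum_{s=1}^r2^{-s/2}L_{b_s}+2^{-r/2}L_{b_r}\\
&\le(\sqrt2-1)\,c\log r+O(1).
\end{split}
\label{eq:slowdecay}
\end{equation}

\emph{No expert keeps a large weight.}
Put $y_{e,s}=\exp(-2^{-s/2}C_{e,b_s})$ and $y'_{e,s}=\exp(-2^{-s/2}C_{e,b_{s+1}})$, so that $y_{e,s+1}=(y'_{e,s})^\rho$. For $n\in I_s$ we have $Z_n\le z_s$, and \eqref{eq:average} gives $w_{e,n}\ell_{e,n}\le z_s\hl_n$. Therefore
\begin{equation}
\pi_e(y_{e,s}-y'_{e,s})=\sum_{n\in I_s}w_{e,n}\bigl(1-\exp(-\eta_n\ell_{e,n})\bigr)
\le\sum_{n\in I_s}\eta_nw_{e,n}\ell_{e,n}\le\delta_sz_s.
\label{eq:drop}
\end{equation}
Fix $r\ge1$, and set $\zeta=\sup_{s\ge r}z_s\in(0,1]$ and $\Delta=C\zeta/r$. Then $\delta_sz_s\le\Delta$ for all $s\ge r$. We claim that
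\begin{equation}
\pi_ey_{e,s}\le16\Delta\quad\text{for all }e\text{ and all }s\ge r.
\label{eq:cap}
\end{equation}
If this fails for some $e$ and $s$, then $\theta=\Delta/\pi_e$ satisfies $\theta<1/16$ and $y_{e,s}\ge2\theta$. By \eqref{eq:drop}, $y'_{e,s}\ge\theta$. Since $\rho<3/4$,
\[
y_{e,s+1}\ge\theta^\rho\ge\theta^{3/4}\ge2\theta.
\]
By induction $y_{e,u}\ge2\theta$ for every $u\ge s$. This contradicts \eqref{eq:die} and proves \eqref{eq:cap}.

\emph{The potential decays quickly.}
Apply \eqref{eq:cap} to the experts $e<J=\lfloor1/(4\sqrt\Delta)\rfloor$, and bound the other weights by their priors. For every $s\ge r$,
\[
z_s\le16\Delta J+\frac1{J+1}\le8\sqrt\Delta.
\]
Hence $\zeta\le8\sqrt{C\zeta/r}$, and so $z_r\le\zeta\le64C/r$. Comparison with \eqref{eq:slowdecay} as $r\to\infty$ gives $(\sqrt2-1)c\ge1$, that is, $c\ge1+\sqrt2$.
\end{proof}

\begin{proof}[Proof of (ii)]
\emph{The sequence.}
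Let $X$ be generated by $t_j=k_j=j$. It is computable. By Lemma~\ref{lem:levels}, with $s=i+1$, it is PR-random and $M_i\le2^{3i+4}$ on its prefixes. Given $k$, compute an index $i$ with $F_i=3/8+F_k/4$. Then $M_i(X_0^{N-1})=\prod_{n<N}(1+g_n/4)$, with $g_n$ as in Lemma~\ref{lem:lil} for $R=F_k$. Taking logarithms gives $(N-2L_N(F_k,X))/4-N/16\le3i+4$. Therefore
\begin{equation}
L_N(F_k,X)\ge N/3\quad\text{for }N\ge n_k:=48(3i+4),
\label{eq:modulus}
\end{equation}
and $n_k$ is computable from $k$.

\emph{The ordering.}
Choose computable integers $a_k\ge n_k$ with $a_{k+1}\ge2a_k$, and put $P_{a_k}=F_k$. Then
\begin{equation}
\sum_{k:\,a_k>u}\pi_{a_k}\le2u^{-2}\qquad(u\ge1).
\label{eq:tail}
\end{equation}
As in~\cite{Leshem}, the remaining places hold lookup tables. We time them to expire just before the ends of the epochs. Let $T_e=b_{e+1}-\lceil2^{3e/4}\rceil$, so that $\tau_e\le b_e\le T_e<b_{e+1}$. For $e\notin\{a_k\}$, put
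\[
P_e(\sigma)=\begin{cases}X_{|\sigma|},&|\sigma|<T_e,\\ 1/2,&|\sigma|\ge T_e.\end{cases}
\]
A PR program for $P_e$ is computable from $e$, so this is an effective enumeration.

\emph{The loss in one epoch.}
Let $r$ be large and $n\in I_r$. The tables with $r<e\le r^2$ are active and have not erred, so $C_{e,n}\le\tau_e\le r^4$. By \eqref{eq:tail}, the denominator in \eqref{eq:mixture} is at least
\[
\exp(-r^42^{-r/2})\Bigl(\frac1{r+2}-\frac1{r^2+2}-\frac2{r^2}\Bigr)=\frac{1-o(1)}r.
\]
Write $\eta=2^{-r/2}$. For $x\in[0,1]$, concavity gives $(1-\exp(-\eta))x\le1-\exp(-\eta x)$. Telescoping as in \eqref{eq:drop}, we find
\[
\sum_{n\in I_r}w_{e,n}\ell_{e,n}\le\frac{w_{e,b_r}}{1-\exp(-\eta)}.
\]
The loss $\hl_n$ is the weighted average of the active experts' losses. Hence expert $e$ contributes at most $(1+o(1))\,r2^{r/2}w_{e,b_r}$ to the mixture's loss in $I_r$, uniformly in $e$. There are five cases.
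\begin{enumerate}[label=(\alph*)]
\item Tables with $e>r$ contribute nothing.
\item The table $e=r$, if there is one, contributes at most $(1+o(1))2^{r/2}/r$, and only in rounds $n\ge T_r$.
\item Tables with $e<r$ have $C_{e,b_r}\ge(b_r-T_{r-1})/2\ge2^{3r/4}/4$. Their weights at time $b_r$ total at most $\exp(-2^{r/4}/4)$.
\item Experts $a_k\le r^2$ have $C_{a_k,b_r}\ge b_r/3-r^4\ge2^r/4$, by \eqref{eq:sleep} and \eqref{eq:modulus}. Their weights total at most $\exp(-2^{r/2}/4)$.
\item Experts $a_k>r^2$ have total weight at most $2r^{-4}$, by \eqref{eq:tail}.
\end{enumerate}
Cases (c)--(e) together contribute $O(2^{r/2}r^{-3})$.

\emph{Summation.}
Adding over the epochs gives
\[
L_{b_r}(Q_P,X)\le(1+o(1))\sum_{s=1}^{r-1}\frac{2^{s/2}}s=(1+\sqrt2+o(1))\frac{2^{r/2}}r.
\]
If $b_r<N\le T_r$, then $N\ge2^r$ and $L_N\le L_{b_r}+O(2^{r/2}r^{-3})$. If $T_r<N\le b_{r+1}$, then $N=(1-o(1))2^{r+1}$ and $L_N\le L_{b_{r+1}}$. In both cases $\log_2N\le r+1$, and so $L_N\le(1+\sqrt2+o(1))\sqrt N/\log_2N$. Part (i) gives equality.
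\end{proof}

\subsection{The worst ordering}

Let $(a_k)$ be computable, with $a_0=2$ and $a_{k+1}\ge2^{a_k^3}$. Put $P_{a_k}=F_k$, and let every other $P_e$ be the constant $1/2$, which we call a \emph{filler}. We call such an effective enumeration \emph{diluted}. These enumerations show that Corollary~\ref{cor:every} is sharp in its rate and in the order of its quantifiers.

\begin{theorem}[Limits of ordering-free separation]
\label{thm:worst}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $P$ is diluted, then $\limsup_NL_N(Q_P,X)/\sqrt N=\infty$ for every PR-unpredictable $X$.
\item For every computable PR-unpredictable $X$, some diluted $P$ has $\limsup_NL_N(Q_P,X)/N>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that $L_N(Q_P,X)\le c\sqrt N$ for all $N$. For an integer $K$, put
\[
a=a_K,\qquad A=\log(1/\pi_a)+2\tau_a+9c,\qquad\theta=1/(a_{K+1}+1).
\]
Since $A=O(a^2)$ and $\log(1/\theta)\ge a^3\log2$, we can fix $K$ with $\exp(-A-3c)\ge\theta$. For $n\ge\tau_a$, let
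\[
V_n=\sum_{k\le K}w_{a_k,n},\qquad\lambda_n=\frac1{V_n}\sum_{k\le K}w_{a_k,n}\ell_{a_k,n}\in[0,1],
\]
and let $U_n$ be the total weight of the active fillers. All other experts together weigh at most $\theta$. So whenever $V_n\ge\theta$,
\begin{equation}
\hl_n\ge\frac{V_n\lambda_n+U_n/2}{2V_n+U_n}\ge\frac{\lambda_n}2.
\label{eq:half}
\end{equation}

We show by induction that $V_{b_r}\ge\exp(-A)$ whenever $b_r\ge\tau_a$. For the first such $r$ we have $b_r\le2\tau_a$, so $V_{b_r}\ge\pi_a\exp(-2\tau_a)\ge\exp(-A)$.

Assume the bound for $r$. By Jensen's inequality, the update in round $n\in I_r$ lowers $\log V$ by at most $\eta_n\lambda_n$. By \eqref{eq:half}, this is at most $2\eta_n\hl_n$ as long as $V_n\ge\theta$. Moreover,
\[
\sum_{n\in I_r}2\eta_n\hl_n\le2\cdot2^{-r/2}\,c\,2^{(r+1)/2}\le3c.
\]
Induction over the rounds of the epoch now shows that $V$ stays at least $\exp(-A-3c)\ge\theta$, up to and including the last update. The change of rate then replaces each weight $w$ of an expert $a_k$, $k\le K$, by $\pi_{a_k}^{1-\rho}w^\rho\ge\pi_a^{1-\rho}w^\rho$. As $x\mapsto x^\rho$ is subadditive and $\rho<3/4$,
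\[
-\log V_{b_{r+1}}\le\rho(A+3c)+(1-\rho)(A-9c)\le A.
\]
This completes the induction. But $V_n\to0$ by \eqref{eq:die}, a contradiction.

(ii) Given $a_K$, search for $a_{K+1}\ge2^{a_K^3}$ such that $T=\tau_{a_{K+1}}$ satisfies
\[
L_n(F_k,X)\ge n/3+\tau_{a_K}\qquad(k\le K,\ \ T/2\le n<T).
\]
The condition is decidable, and the search ends by \eqref{eq:unpred}. Suppose that the resulting enumeration has $L_n:=L_n(Q_P,X)=o(n)$.

For $T/2\le n<T$, the active experts other than fillers weigh at most $\exp(-\eta_nn/3)$ in total. The last activated expert $e$ is a filler, and $n-\tau_e\le e\le\sqrt{2n}$. Thus $1/\pi_e=O(n)$ and $C_{e,n}\le L_n+\sqrt n$. Consequently,
\[
|q_n-1/2|\le O(n)\exp\bigl(-\eta_n(n/3-L_n-\sqrt n)\bigr),
\]
which tends to zero uniformly on these intervals as $K\to\infty$. Hence $L_T\ge(1/4-o(1))T$, a contradiction.
\end{proof}

\begin{remark}[A common noncomputable witness]
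Computability of $X$ is essential in part (ii). In Lemma~\ref{lem:transfer}, decidability of the sets $S_i$ serves only to compute the levels. There are countably many uniform PR-superpredictors. Using all of their sets $S_i$ at once, with $f(N)=N$, gives one PR-random sequence on which all of them have vanishing average loss.
\end{remark}

\section{Superprediction Without Uniformity}
\label{sec:pointwise}

The definition of a PR-superpredictor allows the regret bound to depend on the sequence. An additive constant depending on the sequence is already enough to destroy separation.

\begin{theorem}[A superpredictor with no separating sequence]
\label{thm:counter}
There is a computable rational-valued predictor $Q^\dagger$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every $e$ and $X$ there is a constant $C(e,X)$ such that, for all $N$,
\[
L_N(Q^\dagger,X)-L_N(F_e,X)\le\beta_e(N)+C(e,X).
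\]
\item Every PR-unpredictable $X$ satisfies $\limsup_NL_N(Q^\dagger,X)/N=1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Construction.}
The predictor occasionally gives up its lead over the first few experts. Write $L_n=L_n(Q^\dagger,X)$ and $\Lambda_{k,n}=\min_{e\le k}L_n(F_e,X)$. The predictor keeps a target $\Theta$, initially $0$. At the start of round $n$ it examines the integer pairs $(k,j)$, with $1\le k\le n$ and $0\le j\le k$, that have not yet fired. Such a pair \emph{fires} if
\[
\Lambda_{k,n}\ge\Bigl(\frac12-\frac1k\Bigr)n\qquad\text{and}\qquad L_n\ge\frac jk\,n,
\]
and $\Theta$ is then replaced by $\max\{\Theta,\Lambda_{k,n}\}$.

If now $L_n+1/2\le\Theta$, the round is \emph{idle} and the forecast is $1/2$. Otherwise, let $u-1$ be the last idle round, with $u=0$ if there was none. The forecasters $\sigma\mapsto F_e(X_0^{u-1}\sigma)$ form an effective enumeration of $\QPR$. Output a rational in $[0,1]$ within $2^{-(n-u)-1}$ of the forecast that their mixture makes after seeing $X_u^{n-1}$. Every test compares rationals, so $Q^\dagger$ is computable.

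\emph{Regret.}
Fix $e$ and $X$. There are finitely many pairs with $k<e$, and each fires at most once. Let $C\ge0$ bound the targets that they set. A pair with $k\ge e$ has $\Lambda_{k,n}\le L_n(F_e,X)$. Thus $\Theta\le C+L_n(F_e,X)$ in every round $n$.

Let $u-1$ be the last idle round before $N$, with $u=0$ if there is none. The idling condition gives $L_u\le C+L_u(F_e,X)$. By \eqref{eq:regret}, the regret against $F_e$ in rounds $u,\ldots,N-1$ is at most $\beta_e(N)+1$. This proves (i).

\emph{Loss on unpredictable sequences.}
Let $X$ be PR-unpredictable and let $\alpha=\limsup_nL_n/n$. Part (i), for the constant forecaster $1/2$, gives $\alpha\le1/2$. Suppose that $\alpha<1/2$, and put $j_k=\max\{0,\lceil k\alpha\rceil-1\}$, so that $j_k/k\to\alpha$. For the pair $(k,j_k)$, the first firing condition holds for all large $n$ and the second for infinitely many $n$. The pair therefore fires in some round $\nu_k\ge k$.

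Consider the $d_k=\lceil(1-2j_k/k)\nu_k\rceil$ rounds starting at $\nu_k$. If all are idle, then $L_{\nu_k+d_k}\ge j_k\nu_k/k+d_k/2\ge\nu_k/2$. If one is not, the loss at that moment exceeds $\Theta-1/2$. In either case
\[
L_{\nu_k+d_k}\ge\Bigl(\frac12-\frac1k\Bigr)\nu_k-\frac12.
\]
Since $\nu_k+d_k=(2-2\alpha+o(1))\nu_k$, letting $k\to\infty$ gives $\alpha\ge1/(4(1-\alpha))$. This says that $(1-2\alpha)^2\le0$, a contradiction.
\end{proof}

Separation along a subsequence of horizons does survive without uniformity.

\begin{proposition}
\label{prop:liminf}
For every PR-superpredictor $Q$ there is a computable PR-random $X$ with $\liminf_NL_N(Q,X)/N=0$.
\end{proposition}

\begin{proof}
Take $k_j=j$ and choose the boundaries recursively. Given $t_0,\ldots,t_j$ and $X_0^{t_j-1}$, following the rule $\Gamma_{v^j}$ forever produces a PR sequence $Y$. The PR predictor $\sigma\mapsto Y_{|\sigma|}$ makes no errors on $Y$, so $L_N(Q,Y)=o(N)$. Search for $t_{j+1}>t_j$ with $L_{t_{j+1}}(Q,Y)<t_{j+1}/(j+1)$; this condition is semidecidable. The generated sequence is computable, has the required lower limit, and is PR-random by Lemma~\ref{lem:levels}.
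\end{proof}

\section{Scope and Further Directions}

Our results concern the loss on separating sequences. They do not lower the worst-case regret order $\sqrt N$, which is already optimal against the two constant predictors $0$ and $1$~\cite{CBL}. They also make no claim about running time: the safety test examines all strings whose lengths lie in a block.

The constant $1+\sqrt2$ belongs to the prior and the dyadic epochs of~\cite{Leshem}. It would be interesting to find the corresponding rate for a general prior, and to locate a natural enumeration by program length between the two extremes of Section~\ref{sec:rates}. We have also not characterized the nonuniform superpredictors that have a separating sequence.

\section{Conclusions}

A computable predictor that competes uniformly with each primitive-recursive forecaster must outperform all of them, by the gap $1/2$ in average loss, on some computable sequence. Pointwise competition guarantees this only along a subsequence of horizons. For the mixture of~\cite{Leshem}, the bound $O(\sqrt N\log N)$ under one tailored ordering becomes $o(\sqrt N\,h(N))$ under every ordering and $(1+\sqrt2+o(1))\sqrt N/\log_2N$ under the best ordering. Both bounds are sharp.

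\appendices

\section{Derivation for the Loss-Adapted Learning Rate}
\label{app:rate}

We prove \eqref{eq:self} by the usual potential argument; compare~\cite{ACG} and~\cite[App.~A]{Leshem}. Each forecast of $Q_P^*$ is a quotient of finite sums of uniformly computable reals with positive denominator, so $Q_P^*$ is computable. Write $L_n=L_n(Q_P^*,X)$ and
\[
\Phi_n(\eta)=-\frac1\eta\log\sum_e\pi_e\exp(-\eta C_{e,n}).
\]
We have $\Phi_0=0$, and $\Phi_n$ is nonincreasing in $\eta$ by Jensen's inequality. For $x\in[0,1]$ we have $\exp(-\eta x)\le1-(\eta-\eta^2/2)x$. Together with \eqref{eq:average}, this gives
\[
\Phi_{n+1}(\eta_n)-\Phi_n(\eta_n)\ge(1-\eta_n/2)\,\hl_n.
\]
The rates are nonincreasing, so $\Phi_n(\eta_{n-1})\le\Phi_n(\eta_n)$. Summing over $n<N$ therefore yields
\[
L_N-\frac12\sum_{n<N}\eta_n\hl_n\le\Phi_N(\eta_{N-1})\le C_{e,N}+\sqrt{1+L_N}\,\log\frac1{\pi_e}.
\]
Finally, $L_{n+1}\le1+L_n$ implies $\eta_n\hl_n/2\le\sqrt{L_{n+1}}-\sqrt{L_n}$. The subtracted term is thus at most $\sqrt{L_N}$, and \eqref{eq:sleep} gives \eqref{eq:self}.

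\end{document}
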